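# Sharp and Dimension-Free Consistency of Filters Under Cellwise and Casewise Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cells are removed in the first step of the two-step estimator of multivariate location and scatter. Leung, Yohai and Zamar (2017) prove that, for clean data and a fixed number $p$ of variables, their filter flags a vanishing fraction of the cells. We strengthen this result in three ways. First, we prove a finite-sample bound that does not depend on $p$ and allows arbitrary contamination of a fraction $\varepsilon$ of the cells. For normal data it has order $\varepsilon+n^{-1/2}$, so the filter is consistent however fast $p$ grows. Second, we find the exact rate: on clean normal data the expected flagged fraction is $(\kappa+o(1))/\sqrt n$, uniformly in $p$, for an explicit constant $\kappa$. Third, for fixed $p$, we derive the limit distribution of the two-step estimator and show that filtering biases the size of the scatter matrix at order $n^{-1/2}$. A conditioned version of the filter flags on average a bounded number of clean cells per column, in any dimension, and removes this bias.

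## 1 Introduction

This paper is concerned with the price paid for filtering cellwise outliers before estimating multivariate location and scatter.

A few contaminated cells can spoil most rows of a data table, and estimators that downweight whole rows then fail (Alqallaf et al., 2009). Agostinelli et al. (2015) therefore replace suspicious cells by missing values, using the adaptive rule of Gervini and Yohai (2002), and then apply the generalized S-estimator of Danilov et al. (2012). Leung, Yohai and Zamar (2017), henceforth LYZ, add a bivariate filter and call the combination UBF. Hubert et al. (2026) review these methods and their successors.

The main theoretical result of LYZ, their Proposition 2, says that the bivariate filter flags a vanishing fraction of clean points if their tail is no heavier than a reference tail. From it they deduce that UBF is consistent. Saraceno and Agostinelli (2021) reach the same conclusion for filters of any fixed dimension, including filters based on depth. These results leave three questions open:

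- Is UBF consistent when the number of variables $p$ grows with the sample size $n$?
- How many clean cells does it flag, and how many of these are due to the bivariate stage?
- Are these cells few enough to leave the limit distribution of the second step unchanged?

LYZ bound the set of flagged cells by a union over all pairs of variables. Bounds of order $n^{-1/2}$ in probability for a single filter go back to Gervini and Yohai (2002) and Gervini (2003). Even with them, the union gives only order $p/\sqrt n$, which says nothing in the regime $n=10p$ of the LYZ simulations. We show that the voting rule in UBF replaces the union by an average. This gives a bound free of $p$, with no restriction on the dependence among the variables (Proposition 2).

For the second question, we obtain the limit law of the number of points flagged by one filter (Proposition 1). We then prove that, on clean normal data, UBF flags on average $(\kappa+o(1))p\sqrt n$ cells, uniformly in $p$ (Proposition 3). Each of the $p(p-1)/2$ bivariate filters flags on the order of $\sqrt n$ rows, yet together they contribute only a term of smaller order.

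For the two-step estimator, Agostinelli et al. (2015) prove consistency. In Section 6 of their preprint they conjecture that it has the influence function of the complete-data S-estimator. Leung et al. (2016) obtain asymptotic normality for a variant that switches its filter off when few rows are affected. We are not aware of a limit distribution for the original procedure. We show that the first-order equivalence suggested by the conjecture holds for location and shape, and fails for size (Proposition 5). A modified filter restores it (Proposition 4).

Section 2 deals with the filters and Section 3 with the two-step estimator. Section 4 summarizes the results and their limitations. Proofs are collected in the Appendix.

## 2 Univariate and Bivariate Filters

We write $D(\mathbf x,\mathbf m,\mathbf C)=(\mathbf x-\mathbf m)^t\mathbf C^{-1}(\mathbf x-\mathbf m)$, and $\bar G=1-G$ for a distribution function $G$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $|\mathbf C|$ is a determinant.

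### 2.1 Review of the Filters

Let $\mathbf X_1,\dots,\mathbf X_n$ be a sample from a distribution $H_0$ on $\mathbb R^q$, and let $(\mathbf T_{0n},\mathbf C_{0n})$ be initial estimators of location and scatter. Let $G_n$ be the empirical distribution function of the distances $D_i=D(\mathbf X_i,\mathbf T_{0n},\mathbf C_{0n})$. Given a reference distribution $G$ and $\eta=G^{-1}(\alpha)$, put
$$
d_n=\sup_{t\ge\eta}\{G(t)-G_n(t)\}^+,\qquad n_0=\lfloor nd_n\rfloor .
$$
The filter flags the $n_0$ points with the largest distances. If $\mathbf C_{0n}$ is not positive definite, it may flag any set of points, and $n_0$ is their number.

Let $(\boldsymbol\mu_0,\boldsymbol\Sigma_0)$ be the target of the estimators, with $\boldsymbol\Sigma_0$ positive definite. Let $G_0$ be the distribution function of $D_{0i}=D(\mathbf X_i,\boldsymbol\mu_0,\boldsymbol\Sigma_0)$. **As in LYZ, $G_0$ is assumed continuous throughout.** Define
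$$
d_0=\sup_{t\ge\eta}\{G(t)-G_0(t)\}^+ ,
$$
$$
\mathbf a_n=\boldsymbol\Sigma_0^{-1/2}(\mathbf T_{0n}-\boldsymbol\mu_0),\qquad
\boldsymbol\Delta_n=\boldsymbol\Sigma_0^{-1/2}\mathbf C_{0n}\boldsymbol\Sigma_0^{-1/2}-\mathbf I,\qquad
\delta_n=\min\{1,\max(\|\mathbf a_n\|,\|\boldsymbol\Delta_n\|)\}.
$$
In this notation, the LYZ theorem states that $n_0/n\to0$ a.s. when $q=2$, $d_0=0$ and $\delta_n\to0$ a.s.

We measure the continuity of $G_0$ by
$$
\omega(\delta)=\sup_{r\ge0}P\{r<\sqrt{D_{01}}\le(1+\delta)(r+\delta)\},\qquad 0\le\delta\le1/2,
$$
and set $\omega(\delta)=1$ for $\delta>1/2$. Continuity of $G_0$ implies $\omega(\delta)\to0$ as $\delta\to0$.

Now consider an $n\times p$ table, $p\ge2$, with i.i.d. rows. A *block* $s$ is a single column $j$ or a pair of columns $jk$. The quantities above carry the index $s$ when computed for that block, and $n_s$ is the number of rows its filter flags. Initial estimators use all $n$ rows. UBF has three stages.

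1. Filter each column with $G=\chi^2_1$ and $\alpha=0.95$. This is the univariate filter, UF. Let $U_{ij}=0$ for flagged cells and $U_{ij}=1$ otherwise.
2. For each pair $jk$, filter the rows with $U_{ij}=U_{ik}=1$, using $G=\chi^2_2$ and $\alpha=0.85$.
3. Let $m_{ij}$ count the flagged pairs in row $i$ that contain column $j$. Flag cell $(i,j)$ if $m_{ij}$ exceeds the $0.99$-quantile $c_{ij}$ of $\mathrm{Bin}(\sum_{k\ne j}U_{ik},0.1)$.

Let $f_n$ be the fraction of cells flagged in stage 1 or 3.

The *default estimators* of LYZ are the coordinatewise median and the matrix with entries $\{\mathrm{MAD}(X_j+X_k)^2-\mathrm{MAD}(X_j-X_k)^2\}/4$. Here the MAD is divided by $z=\Phi^{-1}(3/4)$, so that it is consistent at the normal distribution.

### 2.2 The Limit Law of a Single Filter

Let $\mathbf Y_i=\boldsymbol\Sigma_0^{-1/2}(\mathbf X_i-\boldsymbol\mu_0)$, let $B$ be a standard Brownian bridge, and let $\varphi=\Phi'$. Define
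$$
M=\max_{0\le u\le0.05}\{B(u)-g(u)B(1/2)\},\qquad \kappa=EM, \tag{1}
$$
where $g(u)=r\varphi(r)/\{z\varphi(z)\}$ with $r=\Phi^{-1}(1-u/2)$, and $g(0)=0$.

**Proposition 1.** *Suppose that $\delta_n\to0$ a.s.*

*(a) We have $n_0/n\to d_0$ a.s. Hence $d_0=0$ is necessary and sufficient for consistency.*

*(b) Suppose also that $G$ is continuous, that $\mathbf Y_1$ has a $C^1$ density $h$ with $\int(1+\|\mathbf y\|)\|\nabla h(\mathbf y)\|\,d\mathbf y<\infty$, and that*
$$
(\mathbf a_n,\boldsymbol\Delta_n)=\frac1n\sum_{i=1}^n(\boldsymbol\psi_1(\mathbf Y_i),\boldsymbol\psi_2(\mathbf Y_i))+o_P(n^{-1/2}),
$$
*with centered, square integrable summands. Then*
$$
\sqrt n\Big(\frac{n_0}n-d_0\Big)\to_d\max\{W(t):t\in[\eta,\infty],\ G(t)-G_0(t)=d_0\},
$$
*where $W$ is the centered Gaussian process with the covariance function of*
$$
\zeta_t(\mathbf Y_1)=I(\|\mathbf Y_1\|^2>t)-\int_{\|\mathbf y\|^2\le t}\mathrm{div}_{\mathbf y}\big[h(\mathbf y)\{\boldsymbol\psi_1(\mathbf Y_1)+\tfrac12\boldsymbol\psi_2(\mathbf Y_1)\mathbf y\}\big]\,d\mathbf y .
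$$

*(c) If in (b) $H_0$ is normal with mean $\boldsymbol\mu_0$ and covariance $\boldsymbol\Sigma_0$, and $G=\chi^2_q$, then the limit of $n_0/\sqrt n$ is positive a.s. For UF with the default estimators this limit is $M$, and $0.15<\kappa<0.27$.*

Part (a) is essentially due to Gervini and Yohai (2002) and Gervini (2003). The proof of (b) combines the methods of Durbin (1973) for estimated parameters and Raghavachari (1973) for suprema. The default estimators satisfy the expansion in (b) at the normal distribution, because the median and the MAD are asymptotically linear there (van der Vaart, 1998, Chapter 21). Thus the bivariate filter flags a number of clean normal points of exact order $\sqrt n$.

### 2.3 Consistency of UBF in Any Dimension

For numbers $x_s$ indexed by blocks, define the weighted sum of averages
$$
\langle x_s\rangle=8\,\operatorname*{ave}_{j}x_j+20\,\operatorname*{ave}_{j<k}x_{jk}.
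$$

An *$\varepsilon$-contamination* replaces at most $\varepsilon np$ cells by arbitrary values, possibly chosen after seeing the data. It covers both cellwise and casewise outliers. The estimators and the filter are then computed from the contaminated table, while $d_{0,s}$ and $\omega_s$ refer to the clean distribution.

**Proposition 2.** *For all $n$, $p\ge2$ and $x>0$, and for any distribution of the rows and any initial estimators, the following holds with probability at least $1-3e^{-x^2}$. For every $\varepsilon\ge0$ and every $\varepsilon$-contamination,*
$$
f_n\le\big\langle d_{0,s}+\omega_s(\delta_{n,s})\big\rangle+48\,\varepsilon+\frac{28\,x}{\sqrt n}. \tag{2}
$$
*In particular, let $p$ and the distribution vary arbitrarily with $n$. If the data are clean and $\langle d_{0,s}+\omega_s(\delta_{n,s})\rangle\to0$ a.s., then $f_n\to0$ a.s.*

**Remark 1.** For fixed $p$, the last statement contains the consistency of UBF proved by LYZ. For growing $p$, the tail condition and the accuracy of the initial estimators are needed only on average over the blocks. All our upper bounds also apply to the intersection of UBF with another filter, such as the UBF-DDC filter of LYZ.

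For $0<\lambda\le1$, let $\mathcal N_\lambda$ be the class of normal distributions, of any dimension $p\ge2$, whose principal covariance submatrices of order at most three have all eigenvalues in $[\lambda,1/\lambda]$. The full covariance matrix may be singular or have unbounded norm. The AR1(0.9) model of LYZ belongs to $\mathcal N_{1/19}$ for every $p$. For normal data the targets are always the true means and covariances.

The next proposition is our main result.

**Proposition 3.** *Let the rows have distribution $H_0\in\mathcal N_\lambda$, let $n\ge3$, and use the default estimators. There is a constant $C$, depending only on $\lambda$, such that the following hold.*

*(a) For each $x>0$, with probability at least $1-3e^{-x^2}$, every $\varepsilon$-contamination satisfies*
$$
f_n\le C\,(\varepsilon+x/\sqrt n).
$$
*For clean data, $f_n=O(\sqrt{\log n/n})$ a.s. along every sequence of dimensions.*

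*(b) For clean data, the fraction $f_n^{\rm BF}$ of cells flagged in stage 3 satisfies*
$$
Ef_n^{\rm BF}\le C\,\frac{\log\log n}{\sqrt{n\log n}},
$$
*and, with $\kappa$ as in (1),*
$$
\lim_{n\to\infty}\ \sup_{H_0\in\mathcal N_\lambda}\big|\sqrt n\,Ef_n-\kappa\big|=0 . \tag{3}
$$
*The supremum includes all dimensions $p\ge2$.*

*(c) For clean data, if $p^{-2}\sum_{j,k}|\mathrm{corr}(X_{1j},X_{1k})|\to0$ as $n\to\infty$, then $E|\sqrt nf_n-\kappa|\to0$.*

Both terms in (a) have the right order. For the second this follows from (3). For the first, let $\varepsilon<1/2$ and move $\lfloor\varepsilon n\rfloor$ cells of each column sufficiently far away. Then UF alone gives $f_n\ge\varepsilon-2/n$. Part (c) applies to the AR1(0.9) design with $n=10p$.

**Remark 2.** False flags propagate just as cellwise outliers do. With independent normal columns, the expected fraction of rows left complete by UF is $\{1-(\kappa+o(1))/\sqrt n\}^p$. This tends to zero when $p/\sqrt n\to\infty$, although the filter is still consistent.

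### 2.4 A Conditioned Filter (UBF*)

The $\sqrt n$ false flags arise because $d_n$ reacts to ordinary sampling fluctuations. They can be removed by requiring the flagged points to be unusually large for their ranks.

Fix $0<\gamma\le1/2$. Suppose a block filter would flag $n_0$ points, with distances $D_{[1]}\ge\dots\ge D_{[n_0]}$. We flag only the first $n_0^*$ of them, where
$$
n_0^*=\begin{cases}\max\{1\le k\le n_0:\ n\bar G(D_{[k]})\le\gamma k\},& n_0\le\sqrt n\log n,\\ n_0,&\text{otherwise.}\end{cases}
$$
Here $\max\emptyset=0$, and $n$ is always the number of rows of the whole table. We keep $n_0^*=n_0$ when $\mathbf C_{0n}$ is not positive definite. Using this rule in every block defines UBF*.

The first line is the step-up rule of Benjamini and Hochberg (1995). Its null behavior with known parameters was studied by Finner and Roters (2001). Cerioli and Farcomeni (2011) and Carpentier et al. (2021) use it for outlier detection with estimated parameters. Treating small values of $d_n$ separately follows Filzmoser et al. (2005) and the switch of Leung et al. (2016). That switch counts affected rows, so by Remark 2 it would not help UBF when $p\gg\sqrt n$.

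**Proposition 4.**

*(a) On every data set, $0\le n_0-n_0^*\le\sqrt n\log n$, and a flagged point with $\bar G(D_i)\le\gamma/n$ stays flagged. If $\delta_n\to0$ a.s. and $d_0>0$, then a.s. $n_0^*=n_0$ for all large $n$.*

*(b) Suppose that $G=\chi^2_q$, $d_0=0$, $\omega(\delta)=O(\delta)$ and $\delta_n=O_P(n^{-1/2})$. Then $n_0^*=O_P(1)$. If $\gamma=\gamma_n\to0$, then $P(n_0^*=0)\to1$.*

*(c) Consider clean data in the setting of Proposition 3, and let $\gamma\ge n^{-a}$ for some $a>0$. For every $p$, the expected number of cells flagged by UBF\* is at most $C\gamma p$, where $C$ depends only on $\lambda$ and $a$.*

If $p$ grows at most polynomially and $\gamma=1/(pn^2)$, then (c) and the Borel–Cantelli lemma show that, almost surely, UBF* eventually flags no cell at all.

## 3 Two-Step Estimation

### 3.1 The Generalized S-estimator

Let $\rho$ be nondecreasing on $[0,\infty)$, with $\rho(0)=0$, $\rho(v)=1$ for large $v$, and a Lipschitz derivative. The bisquare and Rocke functions used by LYZ both qualify. Fix $0<b<1$, and define $c_k$ by $E\rho(\chi_k^2/c_k)=b$.

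For a set $u$ of $k\ge1$ observed coordinates, let the superscript $(u)$ denote restriction to these coordinates, and put
$$
\ell_u(\mathbf x;\boldsymbol\mu,\boldsymbol\Sigma,\boldsymbol\Omega)=c_k\left\{\rho\left(\frac{D(\mathbf x^{(u)},\boldsymbol\mu^{(u)},\boldsymbol\Sigma^{(u)})\,|\boldsymbol\Sigma^{(u)}|^{1/k}}{c_k\,|\boldsymbol\Omega^{(u)}|^{1/k}}\right)-b\right\}.
$$
Set $\ell_\emptyset=0$. Let $L_n(\boldsymbol\mu,\boldsymbol\Sigma,\boldsymbol\Omega)$ be the average of these terms over the rows of the filtered table. It does not change when $\boldsymbol\Sigma$ is multiplied by a positive constant.

Given a positive definite initial estimator $\boldsymbol\Omega_{0n}$, the generalized M-scale of $(\boldsymbol\mu,\boldsymbol\Sigma)$ is the root $s$ of $L_n(\boldsymbol\mu,\boldsymbol\Sigma,s\boldsymbol\Omega_{0n})=0$. The two-step estimator $(\mathbf T_n,\mathbf C_n)$ is a global minimizer of this scale, with the size of $\mathbf C_n$ fixed by $L_n(\mathbf T_n,\mathbf C_n,\mathbf C_n)=0$.

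Without filtering, this is the ordinary S-estimator $(\mathbf T_n^S,\mathbf C_n^S)$. At the normal model, $\sqrt n(\mathbf T_n^S-\boldsymbol\mu_0,\mathbf C_n^S-\boldsymbol\Sigma_0)$ has a centered normal limit $(\mathbf Z_1,\mathbf Z_2)$ (Davies, 1987; Lopuhaä, 1989).

### 3.2 Asymptotic Distribution

Call a variable *isolated* if it is uncorrelated with all the others. With $V\sim\chi_p^2/c_p$, define
$$
\beta=\frac{1-b}{E\{V\rho'(V)\}},\qquad
w_j=\begin{cases}1,&\text{variable $j$ is isolated},\\ 1-c_{p-1}/c_p,&\text{otherwise}.\end{cases}
$$
These constants are positive, since $c_{p-1}<c_p$.

**Proposition 5.** *Let $p\ge2$ be fixed and $H_0=N_p(\boldsymbol\mu_0,\boldsymbol\Sigma_0)$, with $\boldsymbol\Sigma_0$ positive definite. Suppose that $\boldsymbol\Omega_{0n}/|\boldsymbol\Omega_{0n}|^{1/p}\to_P\boldsymbol\Sigma_0/|\boldsymbol\Sigma_0|^{1/p}$. If no variable is isolated, it suffices that the condition number of $\boldsymbol\Omega_{0n}$ be $O_P(1)$.*

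*(a) If the first step is UF or UBF with the default estimators, then*
$$
\mathbf T_n=\mathbf T_n^S+o_P(n^{-1/2}),\qquad
\mathbf C_n=\mathbf C_n^S-\beta\Big(\sum_{j=1}^pw_j\frac{n_j}n\Big)\boldsymbol\Sigma_0+o_P(n^{-1/2}).
$$
*Consequently*
$$
\sqrt n(\mathbf T_n-\boldsymbol\mu_0,\ \mathbf C_n-\boldsymbol\Sigma_0)\to_d\Big(\mathbf Z_1,\ \mathbf Z_2-\beta\sum_{j=1}^pw_jM_j\,\boldsymbol\Sigma_0\Big).
$$
*Here $M_j$ is the functional (1) for column $j$, computed from the same Gaussian limit of the empirical process as $(\mathbf Z_1,\mathbf Z_2)$.*

*(b) If the first step is UBF\* with the default estimators, or any filter that flags $o_P(\sqrt n)$ cells, then $(\mathbf T_n,\mathbf C_n)=(\mathbf T_n^S,\mathbf C_n^S)+o_P(n^{-1/2})$.*

The extra term in (a) is a multiple of $\boldsymbol\Sigma_0$. Correlations, regression slopes and other smooth scale-free functions of $\mathbf C_n$ therefore keep the normal limits of the S-estimator. The limit of the scatter matrix itself has the nonzero mean $-\beta\kappa(\sum_jw_j)\boldsymbol\Sigma_0$. For independent variables this is $-\beta\kappa p\,\boldsymbol\Sigma_0$.

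## 4 Conclusions

UBF is consistent with no restriction on the number of variables. On clean normal data it removes about $\kappa\sqrt n$ cells per column, and the bivariate stage adds nothing to first order. These cells are enough to shift the limit distribution of the scatter estimator. UBF* reduces their expected number to $O(1)$ per column and removes the shift.

Some limitations remain. Proposition 5 treats fixed $p$ and the global minimizer, and does not cover the second step in growing dimension. Our remainder bounds decrease slowly, so the limits need not be accurate in small samples. Finally, UBF* can release moderate outliers when $n_0\le\sqrt n\log n$. We have not studied by simulation how this affects its finite-sample robustness.

## Appendix A: Proofs of Propositions

We use standard facts on Glivenko–Cantelli and Donsker classes from van der Vaart (1998, Chapter 19). In particular, ellipsoids form a VC class. In A.3, the positive constants $C$ and $c$ depend only on $\lambda$ and may change from line to line.

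### A.1 Proof of Proposition 1

We begin with a deterministic comparison. Let $G_{0n}$ be the empirical distribution function of the clean distances $D_{0i}$, and put $K_n=\sup_t|G_{0n}(t)-G_0(t)|$.

**Lemma 1.** *Suppose that at most $\varepsilon n$ points have been replaced and that $\delta=\delta_n\le1/2$. Let $\nu(r)=(1+\delta)(r+\delta)$.*

*(i) For every $\mathbf x$, the numbers $r_1=D(\mathbf x,\mathbf T_{0n},\mathbf C_{0n})^{1/2}$ and $r_0=D(\mathbf x,\boldsymbol\mu_0,\boldsymbol\Sigma_0)^{1/2}$ satisfy $r_1\le\nu(r_0)$ and $r_0\le\nu(r_1)$.*

*(ii) We have $|d_n-d_0|\le\sup_t|G_n(t)-G_0(t)|\le\omega(\delta)+K_n+\varepsilon$.*

*Proof of Lemma 1.* Put $\mathbf y=\boldsymbol\Sigma_0^{-1/2}(\mathbf x-\boldsymbol\mu_0)$. Then $r_0=\|\mathbf y\|$ and $r_1=\|(\mathbf I+\boldsymbol\Delta_n)^{-1/2}(\mathbf y-\mathbf a_n)\|$. Hence
$$
r_1\le(1-\delta)^{-1/2}(r_0+\delta),\qquad r_0\le(1+\delta)^{1/2}r_1+\delta .
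$$
Since $(1-\delta)^{-1/2}\le1+\delta$ for $\delta\le1/2$, (i) follows.

Let $F_0$ be the distribution function of $\sqrt{D_{01}}$. Applying (i) to the unchanged points gives, for $r\ge0$,
$$
F_0(\nu^{-1}(r))-K_n-\varepsilon\le G_n(r^2)\le F_0(\nu(r))+K_n+\varepsilon .
$$
Both values of $F_0$ are within $\omega(\delta)$ of $F_0(r)$. When $\nu^{-1}(r)<0$, this uses $F_0(0)=0$ and $r<\nu(0)$. This proves (ii). $\square$

*Proof of Proposition 1.* Part (a) follows from Lemma 1(ii) and the Glivenko–Cantelli theorem.

(b) The probability of the ellipsoid $\{D\le t\}$ with standardized parameters $(\mathbf a,\mathbf I+\boldsymbol\Delta)$ is
$$
\Gamma_t(\mathbf a,\boldsymbol\Delta)=\int_{\|\mathbf y\|^2\le t}h(\mathbf a+\mathbf A\mathbf y)\,|\mathbf A|\,d\mathbf y,\qquad \mathbf A=(\mathbf I+\boldsymbol\Delta)^{1/2}.
$$
The partial derivatives of the integrand in $(\mathbf a,\mathbf A)$ are linear combinations, with continuous coefficients, of the integrable functions $h$, $\partial_kh$ and $y_l\partial_kh$ evaluated at $\mathbf a+\mathbf A\mathbf y$. Invertible affine changes of variables act continuously on $L^1$. The integrand is therefore continuously differentiable as an $L^1$-valued map near $(\mathbf 0,\mathbf I)$. Uniformly in $t$,
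$$
\Gamma_t(\mathbf a,\boldsymbol\Delta)=G_0(t)+\int_{\|\mathbf y\|^2\le t}\mathrm{div}\{h(\mathbf y)(\mathbf a+\tfrac12\boldsymbol\Delta\mathbf y)\}\,d\mathbf y+o(\|\mathbf a\|+\|\boldsymbol\Delta\|).
$$

By Lemma 1(i), the symmetric difference of the estimated and the true ellipsoid has probability at most $2\omega(\delta_n)$, for every $t$. Asymptotic equicontinuity gives, uniformly in $t$,
$$
G_n(t)-\Gamma_t(\mathbf a_n,\boldsymbol\Delta_n)=G_{0n}(t)-G_0(t)+o_P(n^{-1/2}).
$$
Combining the two expansions,
$$
W_n(t):=\sqrt n\{G_0(t)-G_n(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\{\zeta_t(\mathbf Y_i)-E\zeta_t(\mathbf Y_1)\}+o_P(1). \tag{4}
$$
So $W_n$ converges weakly in the uniform norm to $W$, whose paths are continuous on the compact set $[\eta,\infty]$.

Put $F=G-G_0$. Including $t=\infty$ accounts for the positive parts, so $d_0=\max F$ and $d_n=\sup(F+W_n/\sqrt n)$ over $[\eta,\infty]$. If $v_n\to v$ uniformly and $v$ is continuous, then
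$$
\sqrt n\{\sup(F+v_n/\sqrt n)-\max F\}\to\max_{\arg\max F}v .
$$
The lower bound follows by restricting to $\arg\max F$. The upper bound holds because near-maximizers of $F+v_n/\sqrt n$ can accumulate only in that set. The extended continuous mapping theorem and $|n_0-nd_n|\le1$ prove (b).

(c) Now $F=0$, so the maximum is over all of $[\eta,\infty]$. By the divergence theorem and spherical symmetry, the integral in $\zeta_t$ equals $tG'(t)\operatorname{tr}\boldsymbol\psi_2(\mathbf Y_1)/q$. With $u=\bar G(t)$, we obtain $W(t)=B(u)-tG'(t)\xi$ for a normal variable $\xi$. As $u\to0$, $tG'(t)=O(u\log(1/u))$. The law of the iterated logarithm for $B$ at zero shows that $\max W>0$ a.s.

For UF, $tG'(t)=r\varphi(r)$ with $r=\sqrt t$, and the squared MAD has $\psi_2(y)=\{I(|y|>z)-1/2\}/\{z\varphi(z)\}$. This gives (1).

To bound $\kappa$, write
$$
B(u)-g(u)B(1/2)=B^\circ(u)-\{g(u)-2u\}B(1/2),\qquad B^\circ(u)=B(u)-2uB(1/2).
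$$
On $[0,1/2]$, $B^\circ$ is independent of $B(1/2)$. It has the law of $B_1(u)-2uB_1(1/2)$, where $B_1$ is a Brownian motion, and this process is independent of $B_1(1/2)$. Take all maxima over $[0,0.05]$. Jensen's inequality gives
$$
E\max B^\circ\le\kappa,\qquad E\max B^\circ\le E\max B_1=\sqrt{0.1/\pi}.
$$
On this interval $g'(u)=(r^2-1)/\{2z\varphi(z)\}>2$, so $0\le g(u)-2u\le g(0.05)-0.1<0.44$. Therefore
$$
0.15<\sqrt{0.1/\pi}-0.1\,E\{B_1(1/2)^+\}\le\kappa\le\sqrt{0.1/\pi}+0.44\,E\{B(1/2)^+\}<0.27.\qquad\square
$$

### A.2 Proof of Proposition 2

Let $N_i=\sum_jU_{ij}$, and let $v_i$ be the number of cells of row $i$ flagged in stage 3.

If cell $(i,j)$ is flagged in stage 3, then $U_{ij}=1$ and $N_i\ge2$. Since $0.9^{N_i-1}<0.99$, we have $c_{ij}\ge1$. Also $c_{ij}\ge\lfloor(N_i-1)/10\rfloor$, because every median of a binomial law is at least the integer part of its mean (Kaas and Buhrman, 1980). Thus a cell flagged in stage 3 satisfies
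$$
m_{ij}\ge\max(2,N_i/10). \tag{5}
$$

If $N_i\ge p/2$, then (5) gives $v_i\le(20/p)\sum_jm_{ij}$. Otherwise $v_i\le N_i\le p-N_i$. Moreover,
$$
\sum_i(p-N_i)=\sum_jn_j,\qquad \sum_{i,j}m_{ij}=2\sum_{j<k}n_{jk}.
$$
Summing over the rows and dividing by $p$ yields
$$
nf_n\le2\operatorname*{ave}_jn_j+20\operatorname*{ave}_{j<k}n_{jk}. \tag{6}
$$
This inequality uses only the voting rule, so it also holds for UBF* with its own counts.

Let $\varepsilon_s$ be the fraction of rows altered in block $s$, and put
$$
\Lambda_s=d_{0,s}+\omega_s(\delta_{n,s})+K_{n,s}+\varepsilon_s .
$$
We claim that
$$
n_j\le n\Lambda_j,\qquad n_{jk}\le n\Lambda_{jk}+0.15(n_j+n_k). \tag{7}
$$
If $\delta_{n,s}>1/2$, then $\Lambda_s\ge1$ and there is nothing to prove. Otherwise the first bound is Lemma 1(ii). For the second, let $n'\ge n-n_j-n_k$ be the number of rows available to the pair. Then
$$
\begin{aligned}
n_{jk}&\le\sup_{t\ge\eta}\big[\#\{\text{available }i:D_i>t\}-n'\bar G(t)\big]^+\\
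&\le\sup_{t\ge\eta}\big[\#\{i\le n:D_i>t\}-n\bar G(t)\big]^++(n-n')\bar G(\eta).
\end{aligned}
$$
Lemma 1(ii) and $\bar G(\eta)=0.15$ prove (7).

From (6) and (7), $f_n\le\langle\Lambda_s\rangle$. Since $\varepsilon_{jk}\le\varepsilon_j+\varepsilon_k$ and $\operatorname{ave}_j\varepsilon_j\le\varepsilon$, we have $\langle\varepsilon_s\rangle\le48\varepsilon$.

The Kolmogorov distance $K$ between the empirical and true distribution functions of an i.i.d. sample satisfies $P(K>y)\le2e^{-2ny^2}$ (Massart, 1990). Hence $Ee^{nK^2}\le3$. By convexity the same bound holds for any convex combination $\bar K$ of such distances, however they depend on each other. So
$$
P(\bar K>x/\sqrt n)\le3e^{-x^2}. \tag{8}
$$
Apply (8) to $\bar K=\langle K_{n,s}\rangle/28$, which depends only on the clean table. This proves (2). The last statement follows from the Borel–Cantelli lemma with $x=\sqrt{2\log n}$. $\square$

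### A.3 Proof of Proposition 3

Two lemmas are used. The first controls the default estimators. Let $K'_j$ be the Kolmogorov distance for the clean sample of $X_j$. Let $K'_{jk}$ be the average of these distances for $X_j$, $X_k$, $X_j+X_k$ and $X_j-X_k$.

**Lemma 2.** *In the setting of Proposition 3, every block satisfies $d_{0,s}=0$, $\omega_s(\delta)\le C\delta$ and $\delta_{n,s}\le C(K_s'+\varepsilon_s)$. For clean data and all $x>0$,*
$$
P(\delta_{n,s}>x/\sqrt n)+P(n_s>x\sqrt n)\le Ce^{-cx^2}. \tag{9}
$$

*Proof of Lemma 2.* We have $G_{0,s}=G$, so $d_{0,s}=0$. The interval in the definition of $\omega$ has length at most $\delta(r+3/2)$, and the density of $\sqrt{D_{01}}$ on it is at most $C/(1+r)$. This bounds $\omega_s$.

Suppose the empirical distribution function of $y_1,\dots,y_n$ is uniformly within $\tau$ of $\Phi$, where $\tau$ is below a small absolute constant. The median $T$ satisfies $|\Phi(T)-1/2|\le\tau$, so $|T|\le C\tau$. The empirical distribution function of the $|y_i-T|$ is then within $C\tau$ of $2\Phi-1$ on $[0,\infty)$. It follows that $|\mathrm{MAD}-1|\le C\tau$.

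Apply this to the standardized versions of $X_j$, $X_k$ and $X_j\pm X_k$, with $\tau=4K'_s+\varepsilon_s$. The eigenvalue bounds give $\delta_{n,s}\le C\tau$. For larger $\tau$ this holds because $\delta_{n,s}\le1$. Finally, (9) follows from these bounds, (7) and (8). $\square$

The second lemma shows that two blocks are rarely extreme in the same row.

**Lemma 3.** *Let $D_0^s$ be the true squared distance in block $s$ of a row from $H_0\in\mathcal N_\lambda$. For distinct $j,k,l$ and $t\ge0$,*
$$
P(D_0^j>t,\ D_0^k>t)\le4e^{-t/(2-\lambda^2)},\qquad
P(D_0^{jk}>t,\ D_0^{jl}>t)\le\frac{Ce^{-t/2}}{\sqrt{1+t}} .
$$

*Proof of Lemma 3.* A $2\times2$ covariance matrix with eigenvalues in $[\lambda,1/\lambda]$ has absolute correlation at most $1-\lambda^2$. Let $V_1,V_2$ be jointly normal and standardized, with such a correlation, and put $R=\min(V_1^2,V_2^2)$. If $R>t$, one of the four variables $\pm V_1\pm V_2$ exceeds $2\sqrt t$. Each has variance at most $2(2-\lambda^2)$, so
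$$
P(R>t)\le4e^{-t/(2-\lambda^2)}. \tag{10}
$$
This proves the first bound.

For the second, write $D_0^{jk}=Z^2+V_1^2$ and $D_0^{jl}=Z^2+V_2^2$. Here $Z$ is the standardized $X_j$, and $V_1,V_2$ are the standardized residuals of $X_k,X_l$ on $X_j$. The residuals are independent of $Z$. Their covariance matrix is a Schur complement of a principal submatrix of order three, so its eigenvalues lie in $[\lambda,1/\lambda]$ and (10) applies.

For all real $y$, $P(Z^2>y)\le Ce^{-y/2}(1+y^+)^{-1/2}$. Also $1+t\le\{1+(t-R)^+\}(1+R)$. Conditioning on $R$ gives
$$
P(Z^2+R>t)\le\frac{Ce^{-t/2}}{\sqrt{1+t}}\,E\{e^{R/2}\sqrt{1+R}\}.
$$
By (10) the expectation is at most $C$, since $1/(2-\lambda^2)>1/2$. $\square$

*Proof of Proposition 3.* (a) Lemma 2 and $f_n\le\langle\Lambda_s\rangle$ give $f_n\le C(\varepsilon+\langle K_{n,s}+K_s'\rangle)$. Apply (8) to $\langle K_{n,s}+K'_s\rangle/56$. The almost sure rate follows by taking $x=\sqrt{2\log n}$.

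(b) We may assume that $n$ exceeds a constant depending only on $\lambda$. Put $A_n=\log\log n$, and for $q=1,2$ define $t_q$ by
$$
P(\chi_q^2>t_q)=A_n/\sqrt n .
$$
Then $t_q\sim\log n$. Call a flag of a $q$-dimensional block $s$ in row $i$ *regular* if $D_{0i}^s>t_q$.

*Irregular flags are rare.* Let $\mathcal E_s$ be the event that
$$
\delta_{n,s}\le(\log n)^{-2}\qquad\text{and}\qquad\#\{i:D_{0i}^s>t_q+1\}\ge\sum_{s'\subseteq s}n_{s'},
$$
where the sum runs over the blocks contained in $s$. The count on the left is binomial with mean at least $cA_n\sqrt n$. Chernoff's inequality and (9) give $P(\mathcal E_s^c)\le Ce^{-cA_n^2}$.

On $\mathcal E_s$ we have $\nu(\nu(\sqrt{t_q}))^2\le t_q+1$. By Lemma 1(i), every row with $D_{0i}^s>t_q+1$ then has a larger estimated distance than every row with $D_{0i}^s\le t_q$. At least $n_s$ rows of the first kind are available to the block, because stage 1 removes at most $n_j+n_k$ rows from a pair. So on $\mathcal E_s$ all flags of block $s$ are regular. By the Cauchy–Schwarz inequality and (9),
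$$
E\,\#\{\text{irregular flags of block }s\}\le E\{n_sI(\mathcal E_s^c)\}\le C\sqrt n\,e^{-cA_n^2}\le\frac{C\sqrt n}{\log n}. \tag{11}
$$

*Regular flags rarely win the vote.* For nonnegative integers $m=m'+m''$ and any $y>0$,
$$
I\{m\ge\max(2,y)\}\le\frac{2m''}y+\frac{8m'(m'-1)}{y^2}. \tag{12}
$$
Indeed, suppose the indicator is one. If $m''\ge m/2$, the first term is at least one. Otherwise $m'\ge2$ and $m'>y/2$, so $m'(m'-1)\ge y^2/8$.

If $N_i<p/2$, then $p-N_i\ge\max(2,p/2)$. Hence (5) gives
$$
\frac{v_i}p\le I\{p-N_i\ge\max(2,p/2)\}+\frac1p\sum_jI\{m_{ij}\ge\max(2,p/20)\}.
$$
Apply (12) to each indicator, with $m'$ counting regular flags and $m''$ irregular ones. Then average over $i$ and take expectations. The terms with $m''$ are bounded through (11). Each $m'(m'-1)$ counts at most $p^2$ ordered pairs of regular flags in one row, and Lemma 3 bounds the probability of each pair. The powers of $p$ cancel, and
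$$
Ef_n^{\rm BF}\le C\Big\{\frac1{\sqrt n\log n}+e^{-t_1/(2-\lambda^2)}+\frac{e^{-t_2/2}}{\sqrt{t_2}}\Big\}\le\frac{CA_n}{\sqrt{n\log n}} .
$$
The last step uses $e^{-t_2/2}=A_n/\sqrt n$ and $e^{-t_1/(2-\lambda^2)}\le Cn^{-1/2-c}$.

*The leading term.* We have $f_n=f_n^{\rm BF}+\operatorname{ave}_jn_j/n$. By equivariance, the law of $n_j$ depends only on $n$. Proposition 1(c) and the uniform integrability given by (9) yield $En_j/\sqrt n\to\kappa$. This proves (3).

(c) Gebelein's (1941) inequality states that $|\mathrm{Cov}(F(\mathbf Z),F(\mathbf Z'))|\le|\varrho|\operatorname{Var}F(\mathbf Z)$ for square integrable $F$ and jointly normal standard vectors with cross-covariance $\varrho\mathbf I$. Apply it to pairs of standardized columns. With (9),
$$
\operatorname{Var}\Big(\operatorname*{ave}_j\frac{n_j}{\sqrt n}\Big)\le\frac C{p^2}\sum_{j,k}|\mathrm{corr}(X_{1j},X_{1k})|\to0 .
$$
Together with (b), this proves (c). $\square$

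### A.4 Proof of Proposition 4

Part (a) follows from the definition and Proposition 1(a).

Since $n_0^*$ is nondecreasing in $\gamma$, we may assume $\gamma\ge1/n$ in (b). So in both (b) and (c) we have $\gamma\ge n^{-a}$ for a fixed $a$, and we may take $n$ large. For one block, let
$$
\mathcal E=\{\delta_n\le(\log n)^{-2},\ n_0\le\sqrt n\log n\}.
$$
For $1\le k\le\sqrt n\log n$, define $\tau_k$ by $\bar G(\tau_k)=\gamma k/n$. Uniformly in $k$, we have $\tau_k\to\infty$ and $\tau_k=O(\log n)$.

If $\mathcal E$ occurs and $n_0^*=k$, then at least $k$ rows have $D_i\ge\tau_k$. By Lemma 1(i), they have $D_{0i}>\tau_k-1/2$. Since $d_0=0$ and $\bar G(t-1/2)/\bar G(t)\to e^{1/4}<3/2$,
$$
P(D_{01}>\tau_k-1/2)\le\gamma'k/n,\qquad\gamma'=3\gamma/2\le3/4 .
$$
Chernoff's inequality gives $P(\mathcal E,\ n_0^*=k)\le(\gamma'e^{1-\gamma'})^k$. As $\gamma'e^{1-\gamma'}\le\min(0.97,5\gamma)$, summing over $k$ yields
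$$
E\{n_0^*I(\mathcal E)\}\le C\gamma . \tag{13}
$$

In (b), Lemma 1(ii) gives $n_0=O_P(\sqrt n)$. So $P(\mathcal E)\to1$, and both claims follow from (13).

In (c), the first stage of UBF* removes at most $n_j$ cells from column $j$. Hence (7) and (9) remain valid for the counts before conditioning. Thus $nP(\mathcal E^c)\le Cne^{-c\log^2n}\le C\gamma$. With (13), every block flags at most $C\gamma$ rows on average. Inequality (6) completes the proof. $\square$

### A.5 Proof of Proposition 5

Use the coordinates
$$
\boldsymbol\mu=\boldsymbol\mu_0+\boldsymbol\Sigma_0^{1/2}\mathbf a,\qquad\boldsymbol\Sigma=\sigma\,\boldsymbol\Sigma_0^{1/2}e^{\mathbf A}\boldsymbol\Sigma_0^{1/2},
$$
where $\mathbf A$ is symmetric with trace zero and $\sigma>0$. Put $\theta=(\mathbf a,\mathbf A)$. The true value is $(\theta,\sigma)=(0,1)$. Neither $\ell_u$ nor $L_n$ depends on $\sigma$, so we write $L_n(\theta,\boldsymbol\Omega)$. Define
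$$
Q_n(\theta,\sigma)=\frac1n\sum_{i=1}^n\rho\{D(\mathbf X_i,\boldsymbol\mu,\boldsymbol\Sigma)/c_p\}-b,\qquad Q=EQ_n,\qquad\sigma(\boldsymbol\Omega)=(|\boldsymbol\Omega|/|\boldsymbol\Sigma_0|)^{1/p}.
$$
Without filtering, $L_n(\theta,\boldsymbol\Omega)=c_pQ_n(\theta,\sigma(\boldsymbol\Omega))$.

Let $(\hat\theta,\hat\sigma)$ be the coordinates of $(\mathbf T_n,\mathbf C_n)$, and let $\hat s$ be the minimal scale. Put $\hat{\boldsymbol\Omega}=\hat s\boldsymbol\Omega_{0n}$ and $\tilde\sigma=\sigma(\hat{\boldsymbol\Omega})$. Since $L_n(\theta,s\boldsymbol\Omega_{0n})$ is nonincreasing in $s$,
$$
L_n(\hat\theta,\hat{\boldsymbol\Omega})=0=\min_\theta L_n(\theta,\hat{\boldsymbol\Omega}),\qquad L_n(\hat\theta,\mathbf C_n)=0 . \tag{14}
$$

*Step 1: the population criterion.* This step is classical for S-estimators, and we give it for our class of functions $\rho$. We have
$$
Q(\theta,\sigma)=1-b-\int_0^\infty P\{D(\mathbf X_1,\boldsymbol\mu,\boldsymbol\Sigma)\le c_pv\}\,\rho'(v)\,dv ,
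$$
and $Q$ is smooth. Among ellipsoids of a given volume, the level set of the normal density is the unique one of largest probability. So $Q(\theta,\sigma)>Q(0,\sigma)$ for $\theta\ne0$.

The function $Q$ is strictly decreasing in $\sigma$, and $Q(0,1)=0$. Also $Q\to1-b$ when $\|\theta\|\to\infty$ with $\sigma$ bounded, because the ellipsoids then become thin or leave every compact set.

Let $F_k$ be the $\chi^2_k$ distribution function at $t$, and $\varphi_p$ the standard normal density on $\mathbb R^p$. At $\sigma=1$, a second-order expansion gives
$$
\begin{aligned}
P\{D(\mathbf X_1,\boldsymbol\mu,\boldsymbol\Sigma)\le t\}&=\int_{\|\mathbf y\|^2\le t}\varphi_p(\mathbf a+e^{\mathbf A/2}\mathbf y)\,d\mathbf y\\
&=F_p-\tfrac12(F_p-F_{p+2})\|\mathbf a\|^2-\tfrac14(F_{p+2}-F_{p+4})\operatorname{tr}\mathbf A^2+o(\|\theta\|^2).
\end{aligned}
$$
Thus $\nabla_\theta^2Q(0,1)$ is positive definite. Since $\nabla_\theta Q(0,\sigma)=0$ for all $\sigma$, the Jacobian $\mathbf J$ of $(\nabla_\theta Q,Q)$ at $(0,1)$ is block diagonal and nonsingular. Its last entry is $-E\{V\rho'(V)\}$.

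*Step 2: consistency.* The $\ell_u$ are bounded, and only $O_P(\sqrt n)$ rows are incomplete. Since ellipsoids form a Glivenko–Cantelli class,
$$
\sup_{\theta,\boldsymbol\Omega}|L_n(\theta,\boldsymbol\Omega)-c_pQ(\theta,\sigma(\boldsymbol\Omega))|\to_P0 .
$$
By (14) and Step 1,
$$
o_P(1)\le Q(0,\tilde\sigma)\le Q(\hat\theta,\tilde\sigma)=o_P(1),\qquad Q(\hat\theta,\hat\sigma)=o_P(1).
$$
Step 1 now gives, in turn, $\tilde\sigma\to_P1$, $\hat\theta\to_P0$ and $\hat\sigma\to_P1$. Hence $\mathbf C_n\to_P\boldsymbol\Sigma_0$ and $\hat{\boldsymbol\Omega}\to_P\boldsymbol\Sigma_0$. Under the weaker assumption on $\boldsymbol\Omega_{0n}$, the second conclusion is replaced by tightness of $\hat{\boldsymbol\Omega}$ among positive definite matrices.

*Step 3: the filtered rows.* Consider case (a), and put $\boldsymbol\ell_u^+=(\nabla_\theta\ell_u,\ell_u)$. For $(\theta,\boldsymbol\Omega)$ in a compact set, $\boldsymbol\ell_u^+$ equals $(0,c_k(1-b))$ once $\|\mathbf x^{(u)}\|$ exceeds a constant $R_0$. It is also bounded and Lipschitz in $(\theta,\boldsymbol\Omega)$, uniformly in $\mathbf x$. We evaluate it at $(\hat\theta,\boldsymbol\Omega)$, where $\boldsymbol\Omega$ is $\hat{\boldsymbol\Omega}$ or $\mathbf C_n$.

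Let $I_j$ be the set of rows flagged by UF in column $j$. Each of the following kinds of rows numbers $o_P(\sqrt n)$:

- rows with a cell flagged in stage 3, by Proposition 3(b);
- rows with an irregular univariate flag, by (11);
- rows with two regular univariate flags, by Lemma 3.

Every other incomplete row lies in exactly one $I_j$, lacks only cell $j$, and has $D_{0i}^j>t_1\to\infty$. Without filtering it would contribute $(0,c_p(1-b))$.

To find its contribution after filtering, let $u$ be the set of coordinates other than $j$, and write
$$
\mathbf X_i^{(u)}=\boldsymbol\mu_0^{(u)}+\mathbf h_j(X_{ij}-\mu_{0j})+\boldsymbol\xi_i ,
$$
where the $\boldsymbol\xi_i$ are i.i.d. and independent of column $j$. We condition on that column, which determines $I_j$.

If variable $j$ is not isolated, then $\mathbf h_j\ne\mathbf 0$. For rows with $D_{0i}^j>t_1$, the conditional probability that $\|\mathbf X_i^{(u)}\|\le R_0$ tends to zero uniformly. Hence
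$$
\sum_{i\in I_j}\boldsymbol\ell_u^+(\mathbf X_i)=\big(0,\ n_jc_{p-1}(1-b)\big)+o_P(\sqrt n).
$$

If variable $j$ is isolated, then $\mathbf h_j=\mathbf 0$. Replacing $(\hat\theta,\boldsymbol\Omega)$ by $(0,\boldsymbol\Sigma_0)$ changes the sum over $I_j$ by $o_P(\sqrt n)$. The new terms are conditionally i.i.d. and bounded. They are also centered. For $\ell_u$ this is the definition of $c_{p-1}$. For its gradient, the volume argument of Step 1 in dimension $p-1$ shows that $\theta=0$ minimizes $E\ell_u(\mathbf X_1;\theta,\boldsymbol\Sigma_0)$. The new sum is therefore $O_P(n^{1/4})$, and the original sum is $o_P(\sqrt n)$.

Put $\Psi_n=(\nabla_\theta Q_n,Q_n)$ and $r_n=(1-b)\sum_jw_jn_j/n=O_P(n^{-1/2})$. We have shown that
$$
c_p^{-1}(\nabla_\theta L_n,L_n)(\hat\theta,\boldsymbol\Omega)=\Psi_n(\hat\theta,\sigma(\boldsymbol\Omega))-(0,r_n)+o_P(n^{-1/2}). \tag{15}
$$
In case (b), boundedness of $\boldsymbol\ell_u^+$ gives (15) directly, with $r_n=0$. UBF* falls under this case by Proposition 4(c), together with (6) and monotonicity in $\gamma$ of the events used in A.4 when $\gamma<1/n$.

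*Step 4: linearization.* Near $(0,1)$, the summands of $\Psi_n$ are Lipschitz in the parameter uniformly in $\mathbf x$, so they form a Donsker class. For any $(\theta_n,\sigma_n)\to_P(0,1)$, it follows that
$$
\Psi_n(\theta_n,\sigma_n)=\Psi_n(0,1)+\{\mathbf J+o_P(1)\}(\theta_n,\sigma_n-1)+o_P(n^{-1/2}), \tag{16}
$$
where $\Psi_n(0,1)=O_P(n^{-1/2})$.

The S-estimator $(\theta^S,\sigma^S)$ is consistent by Step 2 and solves $\Psi_n=0$. By (14) and (15), $\Psi_n(\hat\theta,\tilde\sigma)=(0,r_n)+o_P(n^{-1/2})$. Equation (16) shows that both estimates are root-$n$ consistent. Because $\mathbf J$ is block diagonal, it also gives
$$
\hat\theta-\theta^S=o_P(n^{-1/2}).
$$
Next, (14) and (15) give $Q_n(\hat\theta,\hat\sigma)=r_n+o_P(n^{-1/2})$. The last coordinate of (16) then yields
$$
\hat\sigma-\sigma^S=-\frac{r_n}{E\{V\rho'(V)\}}+o_P(n^{-1/2}).
$$
Returning to $(\boldsymbol\mu,\boldsymbol\Sigma)$ proves the expansions in (a) and (b).

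Finally, by (4) and (16), the variables $n_j/\sqrt n$ and the normalized S-estimator are, up to $o_P(1)$, continuous functionals of one empirical process. Its index set is a finite union of Donsker classes. They therefore converge jointly, which gives the limit law in (a). $\square$
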